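\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Exact controllability of a viscoelastic string by means of its traction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The traction applied to a string enters its equation as a time dependent factor of the elastic operator. We keep the ends fixed and take this factor as the only control. A mode which is initially at rest cannot be excited, so we assume that every mode of the initial state is active. For a viscoelastic string, with a $C^2$ coefficient and a $W^{2,1}$ memory kernel, we prove a global exact controllability theorem. In any prescribed time, a continuous and strictly positive traction (in general a large one) assigns the phases of all the modes and multiplies the $n$-th amplitude by any prescribed factor between $C^{-1}n^{-p}$ and $Cn^q$, where $p<1/2$ and $C$, $q$ are arbitrary. In particular, if the initial amplitudes are bounded below by a negative power of $n$, every square integrable deformation can be reached. For a purely elastic string we find the threshold: given a nondecreasing sequence $\omega_n\geq0$, all the factors between $e^{-\omega_n}$ and $e^{\omega_n}$ can be obtained, with arbitrary phases, if and only if $\sum\omega_n/n^2<\infty$.
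\end{abstract}

\noindent{\bf Keywords:} bilinear control, exact controllability, viscoelasticity, parametric resonance, moment problem.

\section{Introduction}

A string which is attached to a moving mechanism is pulled by a force which changes in time. If its material has memory and its ends do not move transversally, the small vibrations are described by
\begin{equation}\label{eq:string}
\begin{gathered}
w_{tt}=P(t)\left(c(\xi)w_\xi\right)_\xi+\int_0^tM(t-s)P(s)\left(c(\xi)w_\xi\right)_\xi(s)\dd s,\\
w(0,t)=w(\pi,t)=0 ,
\end{gathered}
\end{equation}
where $P(t)>0$ is the traction and $M(t)$ is the memory kernel. Pandolfi~\cite{Pand} regards $P$ as given. He shows that a control which displaces one end can produce every square integrable deformation, provided that the time is long enough.

Here we ask what the traction can do on its own. There is no boundary control and no distributed force, and \emph{the control is the scalar function $P(t)$}. As in~\cite{Pand}, it has to be continuous and strictly positive.

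It is classical that a periodic traction can amplify one mode by parametric resonance. The problem is to act on infinitely many modes at once, and to bring each of them exactly to its own target. One restriction is evident: the modes are uncoupled, so a mode which is initially at rest remains at rest. Let $E_n$ be the amplitude of the $n$-th mode, that is the square root of its energy, and let all the initial amplitudes be positive. Under the regularity assumptions of Section~\ref{sec:prel} we prove the following facts.
\begin{itemize}
\item In every time $T>0$ we can reach every pair (deformation, velocity) such that
\[
C^{-1}n^{-p}\leq E_n(T)/E_n(0)\leq Cn^{q}
\]
for some $C$, $q$ and some $p<1/2$ (Theorem~\ref{th:main}). The target need not be close to the initial state, and its phases are arbitrary. The traction is large in general, but its relative oscillation can be made as small as we wish.
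\item If $E_n(0)$ is bounded below by a negative power of $n$, then every deformation in $L^2(0,\pi)$ can be reached (Corollary~\ref{cor:def}). So the controllability property studied in~\cite{Pand} holds, for such initial states, without the boundary control.
\item Let $M=0$ and $r_n=|\log(E_n(T)/E_n(0))|$. For reachability the condition $\sum r_n/n^2<\infty$ is necessary, and the same condition on $\max_{k\leq n}r_k$ is sufficient (Theorem~\ref{th:elastic}).
\end{itemize}

The idea is as follows. A small modulation of the traction, found from a nonlinear moment problem, changes the $n$-th mode by an arbitrary relative amount of order $n^{-\delta}$. This is too little at high frequencies. We therefore construct a \emph{chirp}, a modulation whose frequency sweeps a half line in finite time, which stretches the phase plane of the $n$-th mode by a power of $n$. A second chirp undoes the stretching of all the modes together. A small modulation placed between the two chirps is magnified into a shear of order one, which can be chosen independently for each mode. Products of shears then give what we need.

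Section~\ref{sec:prel} contains the assumptions. The viscoelastic string is studied in Section~\ref{sec:control} and the elastic one in Section~\ref{sec:elastic}. The asymptotic analysis of the chirps is in the Appendix.

\subsection{Further references}

Strings under a given variable traction, with an additive control, are studied in~\cite{ABP,Pand}. Our problem instead is bilinear. Ball, Marsden and Slemrod~\cite{BMS} proved that an infinite dimensional bilinear system with a bounded control operator is not exactly controllable. They also proved \emph{approximate} controllability, from states with all the modes active, for some diagonal systems, among them a hinged rod controlled by its axial load. This seems to be the closest earlier result. Their obstruction does not apply to~\eqref{eq:string}, where the control multiplies the principal part.

\emph{Local} exact controllability near a special trajectory is proved in~\cite{B08} for a clamped beam under axial load, and in~\cite{B11,BL,CMU} for wave equations controlled through lower order terms. Approximate controllability of wave equations by potentials is studied in~\cite{Kha,Poz,BPP}. We do not know of an earlier global exact result for a string controlled by its traction, even when $M=0$. For Schr\"odinger equations with several bilinear controls, a global exact result is in~\cite{Ner}.

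Several of our tools are borrowed. The magnification of a small action by conjugation with a large one is familiar from Lie bracket methods, see~\cite{Poz,BPP}. Colombini, De Giorgi and Spagnolo~\cite{CDS} used sequences of resonant blocks to show that a continuous coefficient $P(t)$ can destroy the regularity of the solutions (see~\cite{GG} for the later developments), and Lemma~\ref{lem:blocks} uses blocks of this kind. A mode crosses the resonance with a chirp according to a hyperbolic version of the Landau--Zener model~\cite{Zen}. The necessary condition in Theorem~\ref{th:elastic} comes from a classical property of the transfer matrix of a Krein string, see~\cite{DM}; we include the short proof.

\section{Assumptions and preliminaries}\label{sec:prel}

We assume:
\begin{enumerate}
\item $c\in C^2([0,\pi])$ is strictly positive. A constant factor can be moved from $c$ to $P$, so we normalize $\int_0^\pi c^{-1/2}\dd\xi=\pi$.
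\item $M$ is real and belongs to $W^{2,1}(0,T)$ for every $T>0$.
\end{enumerate}
A traction is \emph{admissible} if it is continuous and strictly positive on $[0,T]$.

Let $-\la_n^2$, with $0<\la_1<\la_2<\cdots$, be the Dirichlet eigenvalues of $\phi\mapsto(c\phi')'$, and let $\phi_n$ be real normalized eigenfunctions. We put $\la_0=0$ and $\la_{-n}=-\la_n$. By the classical Sturm--Liouville asymptotics~\cite{Tri} there are $H$ and $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:eig}
|\la_n-n|\leq H/n\quad(n\geq1),\qquad |\la_n-\la_m|\geq\gamma|n-m|\quad(n,m\in\mathbb Z).
\end{equation}
We write $\jb{x}=\max\{1,|x|\}$ and $\hat f(\omega)=\int f(\tau)e^{-i\omega\tau}\dd\tau$. The letter $C$ denotes constants which never depend on $n$.

\subsection{Matrices}

We identify $\mathbb R^2$ with $\mathbb C$. So real $2\times2$ matrices act on complex numbers, and $e^{i\theta}$ also denotes the rotation by the angle $\theta$. If $G\in SL_2(\mathbb R)$, then:
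\begin{itemize}
\item $\|G^{-1}\|=\|G\|$;
\item for $z\neq0$, the ratio $|Ge^{i\theta}z|/|z|$ takes every value in $[\|G\|^{-1},\|G\|]$ as $\theta$ varies;
\item if $G$ is symmetric, then $e^{-i\pi/2}Ge^{i\pi/2}=G^{-1}$.
\end{itemize}

\subsection{Representation of the solution}

A \emph{state} is a pair $U=(\sum U_n^0\phi_n,\sum U_n^1\phi_n)$ of series with real coefficients. Its amplitudes are
\[
E_n(U)=\left(\la_n^2(U_n^0)^2+(U_n^1)^2\right)^{1/2}.
\]
Let $\mathcal H^s$ be the space of the states with $\sum n^{2s}E_n(U)^2<\infty$. Thus $\mathcal H^0=H_0^1\times L^2$ and $\mathcal H^{-1}=L^2\times H^{-1}$.

The solution of~\eqref{eq:string} with initial state $U$ is $w=\sum w_n(t)\phi_n$, where
\begin{equation}\label{eq:modes}
w_n''=-\la_n^2\left(Pw_n+M*(Pw_n)\right),\qquad w_n(0)=U_n^0,\quad w_n'(0)=U_n^1 .
\end{equation}
We denote by $E_n(t)$ the amplitudes of $(w(t),w_t(t))$, and we say that $P$ \emph{steers $U$ to $W$} if $(w(T),w_t(T))=W$.

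For a general continuous $P$ the series need not converge in any $\mathcal H^s$, see~\cite{CDS}. For the tractions which we construct we shall prove an estimate
\begin{equation}\label{eq:traj}
E_n(t)\leq Cn^{\eta}\max\{E_n(U),E_n(W)\},\qquad 0\leq t\leq T .
\end{equation}
If $U,W\in\mathcal H^s$, it gives $(w,w_t)\in C([0,T];\mathcal H^{s-\eta})$ by dominated convergence. Then $w$ is the unique weak solution of~\eqref{eq:string} in this class, since the coefficients of any such solution satisfy~\eqref{eq:modes}.

\section{The control problem}\label{sec:control}

\begin{Theorem}\label{th:main}
Let $U$ and $W$ be states such that, for some $p\in[0,1/2)$, $q\geq0$, $C>0$ and for every $n$,
\begin{equation}\label{eq:hyp}
E_n(U)>0,\qquad C^{-1}n^{-p}\leq\frac{E_n(W)}{E_n(U)}\leq Cn^q .
\end{equation}
For every $T>0$ and $\eta>0$ there is an admissible traction which steers $U$ to $W$ in time $T$, satisfies $\max P\leq(1+\eta)\min P$, and for which~\eqref{eq:traj} holds.
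\end{Theorem}

\begin{Corollary}\label{cor:def}
Let $E_n(U)\geq C^{-1}n^{-q}$ for some $C>0$, $q\geq0$. For every $T>0$ and every $W^0\in L^2(0,\pi)$ there is an admissible traction such that $w(T)=W^0$.
\end{Corollary}

Indeed, if we choose the final velocity $W_n^1=E_n(U)$, then the ratio in~\eqref{eq:hyp} lies between $1$ and $Cn^{q+1}$. For example, when $c=1$ the corollary applies to $w(\xi,0)=0$, $w_t(\xi,0)=\xi$, for which $E_n=\sqrt{2\pi}/n$.

\subsection{Transformations}

First we remove the memory from the principal part (MacCamy's trick). Let $R$ be the resolvent kernel, $R+M+R*M=0$. It has the same regularity as $M$, and~\eqref{eq:modes} becomes $w_n''+R*w_n''=-\la_n^2Pw_n$. Put $a=R(0)/2$ and $v_n=e^{at}w_n$. Two integrations by parts give
\begin{equation}\label{eq:v}
v_n''+\la_n^2Pv_n=F_n,\qquad F_n(t)=e^{at}R(t)U_n^1+\tilde F_n(t),
\end{equation}
where
\[
\tilde F_n(t)=e^{at}R'(t)v_n(0)+\left(a^2-R'(0)\right)v_n(t)-\int_0^te^{a(t-s)}R''(t-s)v_n(s)\dd s .
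\]
In particular,
\begin{equation}\label{eq:Ftilde}
|\tilde F_n(t)|\leq C\max_{s\leq t}|v_n(s)|,\qquad 0\leq t\leq T+1 .
\end{equation}

Next we pass to the Liouville time. A \emph{profile} of length $Y$ is a real continuous function $u$ on $[0,Y]$ which vanishes at both ends. Its \emph{duration} is
\[
D(u)=\int_0^Ye^{-2u(\tau)}\dd\tau .
\]
Profiles can be concatenated, and then their durations add. A profile and a number $\mu>0$ define an admissible traction on $[0,D(u)/\mu]$ by
\begin{equation}\label{eq:P}
t=\frac1\mu\int_0^\tau e^{-2u(\sigma)}\dd\sigma,\qquad P(t)=\mu^2e^{4u(\tau)} .
\end{equation}
We consider
\[
z_n=\la_nv_n-\frac{i}{\mu}\frac{\mathrm dv_n}{\mathrm dt}
\]
as a function of $\tau$. With $z_n=x+iy$ and $\la=\la_n$, Eq.~\eqref{eq:v} reads
\begin{equation}\label{eq:xy}
x'=-\la e^{-2u}y,\qquad y'=\la e^{2u}x-\mu^{-2}e^{-2u}F_n .
\end{equation}
Let $\Phi_u(\tau,\sigma;\la)\in SL_2(\mathbb R)$ be the evolution matrix of this system when $F_n=0$, and put $\Phi_u(\la)=\Phi_u(Y,0;\la)$. These matrices do not depend on $\mu$. They depend continuously on $u$ in the uniform norm.

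Finally, let $F_n=0$. On an interval where $u$ is smooth, the function $\alpha=e^{-i\la\tau}(e^ux+ie^{-u}y)$ solves
\begin{equation}\label{eq:alpha}
\alpha'=g\bar\alpha,\qquad g(\tau)=u'(\tau)e^{-2i\la\tau}.
\end{equation}

\subsection{Some estimates}

We use two kinds of profiles. Both of them, extended by zero, will satisfy
\begin{equation}\label{eq:mod}
\|u(\cdot+h)-u\|_{L^1(\mathbb R)}\leq C|h|^{1/2},\qquad|h|\leq1 .
\end{equation}

We begin with the small profiles. Fix $\delta\in(0,1/2)$ and a real function $\psi\in C_c^\infty(0,1)$ with integral $1$. For $0<\ep<1$ let
\[
\mathcal D=\left\{(d_m)_{m\in\mathbb Z}:\ d_{-m}=\bar d_m,\ |d_m|\leq\ep\jb m^{-1-\delta}\right\}.
\]
This is a compact convex subset of $\ell^1$. To $d\in\mathcal D$ we associate the profile of length $X$
\[
u_d(\tau)=\frac1X\,\psi\left(\frac\tau X\right)\sum_{m\in\mathbb Z}d_me^{2i\la_m\tau}.
\]
We have $\hat u_d(2\la_n)=\sum_md_m\hat\psi(2X(\la_n-\la_m))$. For $m\neq n$,
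\[
\jb m^{-1-\delta}\leq4|n-m|^2\jb n^{-1-\delta},\qquad|\hat\psi(2X(\la_n-\la_m))|\leq CX^{-4}|n-m|^{-4}.
\]
So we can \emph{fix $X$, a multiple of $2\pi$} independent of $\ep$, such that
\begin{equation}\label{eq:moment}
|\hat u_d(2\la_n)-d_n|\leq\frac\ep4\jb n^{-1-\delta},\qquad n\in\mathbb Z,\ d\in\mathcal D .
\end{equation}
In the same way, for $b=0,\pm1$,
\begin{equation}\label{eq:fourier}
|\widehat{e^{b\tau}u_d}(\omega)|\leq C\sum_m|d_m|\jb{\omega-2\la_m}^{-4}\leq C\ep\jb\omega^{-1-\delta}.
\end{equation}
Hence $|u_d|\leq C\ep$ and the functions $u_d$ are bounded in $H^{1/2}(\mathbb R)$. This gives~\eqref{eq:mod}, uniformly in $d$.

\begin{Lemma}\label{lem:small}
If $\ep$ is small enough, then for $d\in\mathcal D$, $n\geq1$ and $z\in\mathbb C$ we have $\|\Phi_{u_d}(\tau,\sigma;\la_n)\|\leq C$ and
\[
\left|e^{-i\la_nX}\Phi_{u_d}(\la_n)z-z-2i\la_n\hat u_d(2\la_n)\bar z\right|\leq C\ep^2n^{-\delta}|z| .
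\]
The constant does not depend on $\ep$ or $d$.
\end{Lemma}

\begin{proof}
By continuity we may assume that $d$ has finite support, so that $u_d\in C_c^\infty(\mathbb R)$. Let $|z|=1$ and $\la=\la_n$, and let $\alpha$ solve~\eqref{eq:alpha} on $\mathbb R$ with $\alpha(0)=z$. The function $\beta=e^{-\tau}(\alpha-z)$ belongs to the Schwartz class, and
\[
\beta'+\beta=e^{-\tau}g\bar z+g\bar\beta .
\]
By~\eqref{eq:fourier}, the Fourier transforms of $g$ and $e^{\pm\tau}g$ are bounded by $C\ep\rho(\omega)$, where $\rho(\omega)=\jb{\omega+2\la}^{-\delta}$. Therefore
\[
\jb\omega|\hat\beta(\omega)|\leq C\ep\left(\rho(\omega)+\int\rho(\omega+\omega')|\hat\beta(\omega')|\dd\omega'\right).
\]
H\"older's inequality shows that $\int\rho(\omega+\omega')\jb\omega^{-1}\dd\omega$ is bounded, uniformly in $\omega'$ and $\la$. Thus $\|\hat\beta\|_{L^1}\leq C\ep(1+\|\hat\beta\|_{L^1})$. For small $\ep$ we obtain
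\[
\|\hat\beta\|_{L^1}\leq C\ep,\qquad\text{and then}\qquad|\hat\beta(\omega)|\leq C\ep\jb\omega^{-1}.
\]
The first inequality bounds $\alpha$ on $[0,X]$, and so it bounds the evolution matrices.

Since $\int g=2i\la\hat u_d(2\la)$, the quantity to be estimated is $|\int e^\tau g\bar\beta\dd\tau|$. By Parseval's formula it does not exceed
\[
C\ep\int\rho|\hat\beta|\dd\omega\leq C\ep\la^{-\delta}\|\hat\beta\|_{L^1}+C\ep^2\int_{|\omega|>\la}\frac{\dd\omega}{|\omega|\,|\omega+2\la|^\delta}\leq C\ep^2\la^{-\delta}.\qedhere
\]
\end{proof}

The profiles of the second kind are the chirps.

\begin{Lemma}\label{lem:chirp}
Let $0<\kappa\leq10^{-3}$ and $\Theta=\kappa\pi^2/4$. There are symmetric positive definite matrices $S_n\in SL_2(\mathbb R)$ with
\[
C^{-1}n^{\kappa/4}\leq\|S_n\|\leq Cn^{4\kappa},
\]
and for every $\chi\in\mathbb R$ there is a profile $u^\chi$ of length $2\pi$, such that $|u^\chi|\leq2\sqrt\kappa$, inequality~\eqref{eq:mod} holds, $\|\Phi_{u^\chi}(\tau,\sigma;\la_n)\|\leq Cn^{8\kappa}$, and
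\[
\Phi_{u^\chi}(\la_n)=Z_n^\chi+O(n^{-1/50}),\qquad Z_n^\chi=e^{i(\Theta+\chi)}S_ne^{-i\chi}.
\]
\end{Lemma}

The proof is in the Appendix. The essential point is that the angle $\Theta$ does not depend on $n$. Because of this, one value of $\chi$ undoes the stretching of all the modes:
\begin{equation}\label{eq:undo}
Z_n^0=e^{i\Theta}S_n,\qquad Z_n^{\Theta-\pi/2}=e^{2i\Theta}S_n^{-1}e^{-i\Theta}.
\end{equation}

\subsection{Reduction to a chain of moment problems}

We fix the parameters in the following order. First we take $\kappa=1/(\pi N)$, where the integer $N$ is so large that
\begin{equation}\label{eq:kappa}
\kappa\leq10^{-3},\qquad p+27\kappa\leq\tfrac12,\qquad13\kappa\leq\eta,\qquad e^{16\sqrt\kappa}\leq1+\eta .
\end{equation}
Note that $2\Theta=\pi/(2N)$. Then we put $\delta=\kappa/4$. Then we take $\ep$ so small that $|u_d|\leq2\sqrt\kappa$, that Lemma~\ref{lem:small} holds with $C\ep^2\leq\gamma\ep/2$, and that
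\begin{equation}\label{eq:dur}
|D(u_d)-X+2\hat u_d(0)|\leq\ep,\qquad|D(u_d)-X|\leq1 .
\end{equation}
This is possible because the first left hand side in~\eqref{eq:dur} is $O(\ep^2)$. We put $\ep_0=\gamma\ep/4$. From now on the constants may depend on these choices.

In this subsection $z=(z_n)_{n\geq1}$ denotes a sequence of nonzero complex numbers. A \emph{type} is one of the following three profiles: the empty profile (for which $\Phi=I$), the chirp $u^0$, and the chirp $u^{\Theta-\pi/2}$. A \emph{move of type $u$} is a pair $z\to z^*$ such that
\begin{equation}\label{eq:move}
|z_n^*-e^{i\la_nX}\tilde z_n|\leq\ep_0n^{-\delta}|\tilde z_n|,\qquad\text{where }\tilde z_n=\Phi_u(\la_n)z_n .
\end{equation}
Its duration is, by definition, $D(u)+X$. We shall see that a move is performed by the profile $u$ followed by a suitable $u_d$. First we show that the moves are sufficient for our purpose.

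\begin{Lemma}\label{lem:chain}
There is a finite list of types with the following property. If
\begin{equation}\label{eq:stage}
\big|\log|z_n^*/z_n|\big|\leq1+\delta\log n\qquad\text{for every }n,
\end{equation}
then $z$ is joined to $z^*$ by a chain of moves of these types. Every vertex $z^\circ$ of the chain satisfies
\[
C^{-1}n^{-5\kappa}\leq|z_n^\circ/z_n|\leq Cn^{5\kappa},
\]
with $C$ independent of $z$ and $z^*$.
\end{Lemma}

\begin{proof}
Call a family of sequences $(G_n)$ of invertible matrices \emph{realizable} if one list of types suffices to join every $z$ to $(G_nz_n)$, for every member of the family. Products of realizable families are realizable.

(a) \emph{For each $C_0$, the family defined by $\|G_n-I\|\leq C_0n^{-\delta}$ and $\|G_n^{-1}\|\leq C_0$ is realizable.} We can write $G_nz_n=e^{\ell_n}z_n$ with $\ell_n\in\mathbb C$ and $|\ell_n|\leq Cn^{-\delta}$. Given an integer $k\geq1$, let $\theta_n\in[-\pi,\pi]$ be congruent to $k\la_nX$ modulo $2\pi$. By~\eqref{eq:eig},
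\[
|\theta_n|/k\leq\min\{\pi/k,XH/n\}\leq Ck^{\delta-1}n^{-\delta}.
\]
So, if $k$ is large in terms of $C_0$, multiplication by $e^{i\la_nX}e^{(\ell_n-i\theta_n)/k}$ is a move of the empty type. We repeat it $k$ times. The moduli of the vertices are comparable with $|z_n|$.

(b) \emph{The two sequences in~\eqref{eq:undo} are realizable.} We move from $z_n$ to $e^{i\la_nX}\Phi_{u^\chi}(\la_n)z_n$. By Lemma~\ref{lem:chirp} and~\eqref{eq:eig},
\[
e^{i\la_nX}\Phi_{u^\chi}(\la_n)(Z_n^\chi)^{-1}=I+O(n^{4\kappa-1/50})=I+O(n^{-\delta}).
\]
This matrix has determinant one, so (a) applies to its inverse.

(c) \emph{Shears.} Let $K_n=\|S_n\|$. In a positively oriented orthonormal basis in which $S_n=\operatorname{diag}(K_n,K_n^{-1})$, put
\[
L_n(t)=\begin{pmatrix}1&0\\t&1\end{pmatrix}.
\]
Then $S_n^{-1}L_n(t/K_n^2)S_n=L_n(t)$, and~\eqref{eq:undo} gives
\[
Z_n^{\Theta-\pi/2}\left[e^{i\Theta}L_n(t_n/K_n^2)e^{-i\Theta}\right]Z_n^0=e^{2i\Theta}L_n(t_n).
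\]
We have $K_n^2\geq C^{-1}n^{2\delta}$. So (a) applies to the bracket when $|t_n|\leq3n^\delta$, and the corresponding family $e^{2i\Theta}L_n(t_n)$ is realizable. The choice $t_n=0$ gives the rotation $e^{2i\Theta}=e^{i\pi/(2N)}$, whose positive powers include $e^{-2i\Theta}$ and $e^{\pm i\pi/2}$. Hence the families
\[
L_n(t_n),\qquad L_n(t_n)^{\mathsf T}=e^{i\pi/2}L_n(-t_n)e^{-i\pi/2},\qquad|t_n|\leq3n^\delta,
\]
are realizable.

(d) \emph{Rotations.} For $|\theta|\leq\pi/2$,
\[
e^{i\theta}=L_n(-\tan(\theta/2))^{\mathsf T}\,L_n(\sin\theta)\,L_n(-\tan(\theta/2))^{\mathsf T}.
\]
Using this formula twice, we see that the family of all the sequences of rotations is realizable.

(e) Since $\|L_n(3n^\delta)\|\geq3n^\delta$, condition~\eqref{eq:stage} implies that
\[
z_n^*=e^{i\theta_n'}L_n(3n^\delta)e^{i\theta_n''}z_n
\]
for suitable angles. This gives the chain.

All the shears in (d) are bounded, and each factor $S_n$ is removed before the next one is introduced. So a vertex is obtained from $z_n$ by a bounded number of matrices which are bounded together with their inverses, at most one factor $L_n(3n^\delta)$, and at most one factor $S_n$. The estimate follows from $\delta+4\kappa\leq5\kappa$.
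\end{proof}

We call such a chain a \emph{stage}. All the stages have the same duration, which we denote by $D_0$.

\subsection{The proof of Theorem~\ref{th:main}}

Let $m$ be a large integer and put $\mu=mD_0/T\geq1$. In this proof the constants do not depend on $m$.

\subparagraph{Step 1: the choice of the chain.}
We must go from $z^{(0)}$ to $z^{(m)}$, where
\[
z_n^{(0)}=\la_nU_n^0-\frac i\mu(U_n^1+aU_n^0),\qquad
z_n^{(m)}=e^{aT}\left(\la_nW_n^0-\frac i\mu(W_n^1+aW_n^0)\right).
\]
We have $E_n(U)/(C\mu)\leq|z_n^{(0)}|\leq CE_n(U)$, and the same inequalities relate $W$ and $z^{(m)}$. For $0<j<m$ put
\[
z_n^{(j)}=|z_n^{(0)}|^{1-j/m}|z_n^{(m)}|^{j/m}.
\]
By~\eqref{eq:hyp},
\[
\big|\log|z_n^{(j+1)}/z_n^{(j)}|\big|\leq\frac{C+\log\mu+(p+q)\log n}{m}.
\]
For large $m$ this implies~\eqref{eq:stage}. So we can join $z^{(j)}$ to $z^{(j+1)}$ by a stage. The whole chain has duration $mD_0=\mu T$.

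To the stage which starts from $z^{(j)}$ we associate the numbers
\[
B_n=\max\{E_n(U),|z_n^{(0)}|,\dots,|z_n^{(j)}|\},
\]
which do not decrease with $j$. The modulus $|z_n^{(j)}|$ is monotone in $j$, and it is not smaller than $n^{-p}E_n(U)/(C\mu)$. Hence $B_n\leq C\mu n^p|z_n^{(j)}|$. By Lemma~\ref{lem:chain}, every vertex $z^\circ$ of this stage satisfies
\begin{equation}\label{eq:B}
|z_n^\circ|\leq Cn^{5\kappa}B_n,\qquad B_n\leq C\mu n^{p+5\kappa}|z_n^\circ| .
\end{equation}

We construct the profile by induction on the moves. Let $z\to z^*$ be the next move. Assume that the profile has been constructed on $[0,\tau_0]$, that its duration is the sum of the durations of the previous moves, and that the solution of~\eqref{eq:xy} satisfies $z_n(\tau_0)=z_n$ and
\begin{equation}\label{eq:ind}
|z_n(\tau)|\leq2C_1n^{13\kappa}B_n
\end{equation}
for $\tau\leq\tau_0$. The constant $C_1\geq1$ is specified below.

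\subparagraph{Step 2: the effect of the memory.}
We extend the profile by the type of the move, followed by $u_d$, where $d\in\mathcal D$ is arbitrary for the moment. Let $[\tau_0,\tau_1]$ be the new interval. Its length is at most $2\pi+X$, and on it $t\leq T+1$, by~\eqref{eq:dur}. Lemmas~\ref{lem:small} and~\ref{lem:chirp} give $\|\Phi(\tau,\sigma)\|\leq Cn^{8\kappa}$ on this interval (we omit $u$ and $\la_n$ from the notation). By~\eqref{eq:B} there is $C_1\geq1$, the same for all the moves, such that
\[
|\Phi(\tau,\tau_0)z_n|\leq C_1n^{13\kappa}B_n .
\]
If $\mathbf e_1,\mathbf e_2$ is the standard basis, then $z_n(\tau)=\Phi(\tau,\tau_0)z_n+e_n(\tau)$, where
\[
e_n(\tau)=-\mu^{-2}\int_{\tau_0}^\tau e^{-2u}F_n\,\Phi(\tau,\sigma)\mathbf e_2\dd\sigma .
\]

We split $F_n$ as in~\eqref{eq:v}. Since $|v_n|\leq|z_n|/\la_n$, inequality~\eqref{eq:Ftilde} shows that the contribution of $\tilde F_n$ is at most $C\mu^{-2}n^{8\kappa-1}\max_{\sigma\leq\tau}|z_n(\sigma)|$.

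For the other term we use $\partial_\sigma\Phi(\tau,\sigma)\mathbf e_1=-\la_ne^{2u}\Phi(\tau,\sigma)\mathbf e_2$. Its contribution is
\[
\frac{U_n^1}{\mu^2\la_n}\int_{\tau_0}^\tau f(\sigma)\,\partial_\sigma\Phi(\tau,\sigma)\mathbf e_1\dd\sigma,\qquad f(\sigma)=e^{-4u(\sigma)}e^{at(\sigma)}R(t(\sigma)).
\]
In the factor $e^{-4u}$ replace the new piece of the profile by its mollification at the scale $1/n$, and call $f_n$ the resulting function. It is bounded, and~\eqref{eq:mod} gives
\[
\|f-f_n\|_{L^1}\leq Cn^{-1/2},\qquad\|f_n'\|_{L^1}\leq Cn^{1/2}.
\]
We estimate the integral with $f-f_n$ directly, and the integral with $f_n$ by parts. This bounds the contribution by $C\mu^{-2}n^{8\kappa-1/2}|U_n^1|$. Altogether,
\[
|e_n(\tau)|\leq C\mu^{-2}n^{8\kappa-1/2}\Big(B_n+\max_{\sigma\leq\tau}|z_n(\sigma)|\Big).
\]

Let $m$ be so large that $C\mu^{-2}\leq1/4$, and let $Q_n$ be the maximum of $|z_n(\cdot)|$ on $[0,\tau_1]$. Either it is attained on $[0,\tau_0]$, or
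\[
Q_n\leq C_1n^{13\kappa}B_n+(B_n+Q_n)/4 .
\]
In both cases~\eqref{eq:ind} holds up to $\tau_1$. Now we use~\eqref{eq:B} for the vertex $z^*$, the inequality $|z_n^*|\leq2|\tilde z_n|$, and~\eqref{eq:kappa}. If $m$ is large enough we get
\begin{equation}\label{eq:err}
|e_n(\tau_1)|\leq C\mu^{-1}n^{p+26\kappa-1/2}|\tilde z_n|\leq\ep_0n^{-\delta}|\tilde z_n| .
\end{equation}
The conditions on $m$ do not depend on $n$, on $d$, or on the move. We fix $m$ accordingly.

\subparagraph{Step 3: the solution of the moment problem.}
We look for $d\in\mathcal D$ such that $z_n(\tau_1)=z_n^*$ for every $n$, and $D(u_d)=X$. Define $d^\sharp$ by $d^\sharp_{-n}=\overline{d_n^\sharp}$ and
\[
d_0^\sharp=d_0+\frac{D(u_d)-X}{2},\qquad
d_n^\sharp=d_n+\frac{e^{-i\la_nX}\left(z_n^*-z_n(\tau_1)\right)}{2i\la_n\overline{\tilde z_n}}\quad(n\geq1).
\]
By~\eqref{eq:moment} and~\eqref{eq:dur}, $|d_0^\sharp|\leq\ep$. For $n\geq1$ we have $z_n(\tau_1)=\Phi_{u_d}(\la_n)\tilde z_n+e_n(\tau_1)$. So Lemma~\ref{lem:small}, \eqref{eq:moment}, \eqref{eq:move} and~\eqref{eq:err} give
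\[
|d_n^\sharp|\leq|d_n-\hat u_d(2\la_n)|+\frac{(2\ep_0+\gamma\ep/2)\,n^{-\delta}}{2\gamma n}\leq\frac34\,\ep\, n^{-1-\delta}.
\]
Thus $d\mapsto d^\sharp$ maps $\mathcal D$ into itself.

The traction (extended by the constant $\mu^2$) and the time $t(\tau_1)$ depend continuously on $d$. Hence so does each component $d_n^\sharp$. On $\mathcal D$, componentwise convergence is the same as convergence in $\ell^1$. Schauder's theorem now provides a fixed point, which is the required $d$. This completes the induction.

\subparagraph{Step 4: conclusion.}
The complete profile has duration $\mu T$. So~\eqref{eq:P} defines an admissible traction on $[0,T]$, and this traction steers $U$ to $W$. Since $|u|\leq2\sqrt\kappa$, we have $\max P/\min P\leq e^{16\sqrt\kappa}\leq1+\eta$. Finally,
\[
E_n(t)\leq C\mu|z_n(\tau)|,\qquad B_n\leq C\max\{E_n(U),E_n(W)\}.
\]
Since $\mu$ is now fixed, \eqref{eq:ind} implies~\eqref{eq:traj}.\qed

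\section{The threshold for the elastic string}\label{sec:elastic}

In this section $M=0$, so that $a=0$ and $F_n=0$. The evolution of each mode is invertible, and an active mode remains active.

\begin{Theorem}\label{th:elastic}
Let $M=0$. Let all the amplitudes of $U$ and $W$ be positive, and put $r_n=|\log(E_n(W)/E_n(U))|$.
\begin{enumerate}
\item If a nonnegative $P\in L^1(0,T)$ steers $U$ to $W$, then $\sum r_n/n^2<\infty$.
\item Let $\sum n^{-2}\max_{k\leq n}r_k<\infty$. For every $T>0$ there is an admissible traction which steers $U$ to $W$ in time $T$, and for which~\eqref{eq:traj} holds with the exponent $3/2$. If $T$ is not prescribed, the traction can be kept in any given neighborhood of any given constant $P_0>0$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}
Let $M=0$, let all the amplitudes of $U$ be positive, let $T>0$ and let $\omega_n\geq0$ be nondecreasing. All the states with $r_n\leq\omega_n$ can be reached from $U$ in time $T$ by admissible tractions if and only if $\sum\omega_n/n^2<\infty$.
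\end{Corollary}

For instance, from a state with $E_n=1/n$ we can reach every state with $E_n=e^{-n^\theta}$, $0<\theta<1$, and no state with $E_n=e^{-n/\log(n+1)}$.

\subsection{The necessary condition}

Let $\Psi(\la)$ be the evolution matrix on $[0,T]$ of the system
\[
x'=-\la y,\qquad y'=\la P(t)x .
\]
For $\la=\la_n$ this system is solved by $(\la_nw_n,-w_n')$. Hence $r_n\leq\log\|\Psi(\la_n)\|$.

For complex $\la$, consider the solution with values in $\mathbb C^2$ such that $x(0)=1/2$, $y(0)=-i/2$. The function $f(\la)=x(T)+iy(T)$ is entire and of exponential type, by Gronwall's inequality. Moreover,
\[
\frac{\mathrm d}{\mathrm dt}\left(|x+iy|^2-|x-iy|^2\right)=-4(\operatorname{Im}\la)\left(P|x|^2+|y|^2\right).
\]
So $|f|\geq1$ when $\operatorname{Im}\la\leq0$. For real $\la$ the same identity gives
\[
\|\Psi(\la)\|^2\leq4\left(|x(T)|^2+|y(T)|^2\right)\leq4|f(\la)|^2 .
\]

The function $\log|f|$ is harmonic and nonnegative in the lower half plane, and continuous up to the boundary. Therefore
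\[
\int_{\mathbb R}\frac{\log|f(s)|}{1+s^2}\dd s<\infty .
\]
For an entire function of exponential type with this property we have (see~\cite[Ch.~III]{Koo})
\[
\log|f(s+ih)|\leq C|h|+\frac1\pi\int_{\mathbb R}\frac{|h|\log^+|f(r)|}{(s-r)^2+h^2}\dd r,\qquad h\neq0 .
\]
It follows that $(1+s^2)^{-1}\log^+|f(s+ih)|$ is integrable on the strip $|h|<1$. We apply the mean value inequality for the subharmonic function $\log|f|$ on the disjoint discs of radius $\gamma/2$ centered at the points $\la_n$. This gives $\sum n^{-2}\log|f(\la_n)|<\infty$, and the first statement is proved.

\subsection{The sufficient condition}

We can already rotate the modes at will. So we need only one profile which stretches every mode enough, in no matter which direction.

\begin{Lemma}\label{lem:blocks}
Let $\omega_n\geq0$ be nondecreasing, with $\sum\omega_n/n^2<\infty$. There is a profile $u$, of some length $Y$ and of arbitrarily small uniform norm, such that $\|\Phi_u(\la_n)\|\geq C^{-1}e^{\omega_n}$ and
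\begin{equation}\label{eq:mono}
\|\Phi_u(\tau,0;\la_n)\|+\|\Phi_u(Y,\tau;\la_n)\|\leq Cn^{3/2}\|\Phi_u(\la_n)\|,\qquad0\leq\tau\leq Y .
\end{equation}
\end{Lemma}

\begin{proof}
\emph{Step 1: resonant blocks.} Consider the profile $b\sin2\nu\tau$ on one period $[0,\pi/\nu]$, with $b>0$ small. Let $\la=\nu(1+h)$ with $|h|\leq b/2$. By~\eqref{eq:alpha}, the function $v=e^{i(\la-\nu)\tau}\alpha$ solves
\[
v'=i\nu hv+2b\nu\cos(2\nu\tau)e^{-2i\nu\tau}\bar v .
\]
So the evolution matrix of $z$ over the period is $-(I+\pi\mathcal B+O(b^2))$, where $\mathcal Bv=ihv+b\bar v$. The eigenvalues of $\mathcal B$ are $\pm\sqrt{b^2-h^2}$. Hence the spectral radius of the evolution matrix is at least $e^b$, if $b$ is smaller than an absolute constant.

For $k\geq0$ put $\Omega_k=2\omega_{2^{k+2}}+3(k+2)$. Since $\omega_n$ is nondecreasing, $\sum2^{-k}\Omega_k<\infty$. Choose positive numbers $b_k\to0$, with $\sup b_k$ as small as we wish, such that
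\[
\sum2^{-k}\Omega_kb_k^{-2}<\infty .
\]
Cover $[2^k,2^{k+1}]$ by at most $2/b_k$ intervals $|\la-\nu|\leq b_k\nu/2$, with centers $\nu\in[2^k,2^{k+1}]$. For each of them take the block $b_k\sin2\nu\tau$, made of $\lceil\Omega_k/b_k\rceil$ periods.

The total length $Y$ of the blocks is finite. Since $b_k\to0$, their concatenation in the order of increasing $k$ is a profile $u$. For every $\la\in[2^k,2^{k+1}]$, one of the blocks has an evolution matrix of norm at least $e^{\Omega_k}$. Consequently
\begin{equation}\label{eq:big}
\max_\tau\|\Phi_u(\tau,0;\la)\|^2\geq e^{\Omega_k}.
\end{equation}

\emph{Step 2: the other blocks do not cancel the gain.} We use the standard averaging argument based on the Pr\"ufer angle. Let $z=x+iy=|z|e^{i\theta}$ solve~\eqref{eq:xy}, with $z(0)\neq0$ independent of $\la\geq0$. Then $0\leq\theta'\leq C\la$, and
\[
(x\,\partial_\la y-y\,\partial_\la x)'=e^{2u}x^2+e^{-2u}y^2 .
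\]
Hence
\[
|z(Y)|^{-2}\int_0^Y|z|^2\dd\tau\leq C\,\partial_\la\theta(Y),
\]
and the integral of the right hand side over $0<\la<\Lambda$ is at most $C\Lambda$. We apply this to $z(0)=\mathbf e_1,\mathbf e_2$, and likewise to the two solutions which take these values at $\tau=Y$. We find that the function
\[
J(\la)=\|\Phi_u(\la)\|^{-2}\int_0^Y\left(\|\Phi_u(\tau,0;\la)\|^2+\|\Phi_u(Y,\tau;\la)\|^2\right)\dd\tau
\]
satisfies $\int_0^\Lambda J\leq C\Lambda$. Therefore $\int_1^2\sum n^{-2}J(s\la_n)\dd s<\infty$. We fix $s\in[1,2]$ such that $J(s\la_n)\leq Cn^2$ for every $n$.

On an interval of length $1/\la$ the norms under the integral change by a bounded factor. So~\eqref{eq:mono} holds with $s\la_n$ in place of $\la_n$. If $n$ is large and $s\la_n\in[2^k,2^{k+1}]$, then $n\leq2^{k+2}$, and~\eqref{eq:big} gives
\[
Cn^3\|\Phi_u(s\la_n)\|^2\geq e^{\Omega_k}\geq n^3e^{2\omega_n}.
\]
The dilated profile $u(\tau/s)$ has the required properties.
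\end{proof}

Now we prove the second statement of Theorem~\ref{th:elastic}. We fix the parameters as in~\eqref{eq:kappa}, with $p=0$ and a small $\eta\leq1$. Since $F_n=0$, the error $e_n$ vanishes. So Step~3 of the previous section performs every move, for any $\mu>0$. Along a stage which starts from $z$ we have $|z_n(\tau)|\leq Cn^{13\kappa}|z_n|$.

Let $u$ be the profile of Lemma~\ref{lem:blocks} for $\omega_n=\max_{k\leq n}r_k$. Let $z^U$ and $z^W$ be the sequences which correspond to $U$ and $W$. Then
\[
\big|\log|z_n^W/z_n^U|\big|\leq\omega_n+|\log\mu| .
\]
So we can write $\log|z_n^W/z_n^U|=\ell_n'+\ell_n''$, where $\ell_n'\ell_n''\geq0$ and
\[
|\ell_n'|\leq\log\|\Phi_u(\la_n)\|,\qquad|\ell_n''|\leq C+|\log\mu| .
\]
With one stage we rotate $z^U$ to a sequence $z$ such that $|\Phi_u(\la_n)z_n|=e^{\ell_n'}|z_n|$. Then we apply $u$. Then we reach $z^W$ with $m$ stages, interpolating the moduli geometrically. This is possible as soon as $m\geq C+|\log\mu|$.

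The total time is $T=((m+1)D_0+D(u))/\mu$. If $T$ is prescribed, this formula defines $\mu$, and the condition on $m$ holds for large $m$. Otherwise we take $\mu=\sqrt{P_0}$. All the profiles have arbitrarily small uniform norm, so $P$ is then as close to $P_0$ as we wish.

It remains to check~\eqref{eq:traj} along $u$. Put $\Phi=\Phi_u(\la_n)$ and split $z_n=z^++z^-$ along the most expanded and the most contracted directions of $\Phi$. Then
\[
|z^+|\leq|\Phi z_n|/\|\Phi\|,\qquad|\Phi z^-|\leq|z_n|/\|\Phi\| .
\]
We propagate $z^+$ forward from $0$, and $\Phi z^-$ backward from $Y$. Inequality~\eqref{eq:mono} gives
\[
|z_n(\tau)|\leq Cn^{3/2}(|z_n|+|\Phi z_n|)\leq Cn^{3/2}\max\{|z_n^U|,|z_n^W|\}.
\]
This completes the proof.\qed

\begin{Remark}
The linear growth of the frequencies is essential. Consider an elastic membrane for which the number of distinct frequencies below $\la$ is not $O(\la)$, and a state with all the modes active. No traction can change the sign of the first mode and leave the others unchanged. Otherwise $\operatorname{tr}\Psi(\la)-2$ would be a nonzero entire function of exponential type which vanishes at all the frequencies but the first, and this contradicts Jensen's formula.
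\end{Remark}

\begin{Remark}
Two questions are left open. The two conditions in Theorem~\ref{th:elastic} may differ when $r_n$ is far from monotone, and we do not describe the reachable set in this intermediate range. When $M\neq0$, we do not claim that the restrictions in~\eqref{eq:hyp} on the ratio of the amplitudes are optimal.
\end{Remark}

\section{Appendix: the proof of Lemma~\ref{lem:chirp}}

Let $\rho$ be a smooth function with values in $[0,1]$, equal to $0$ on $(0,2]$ and to $1$ on $[3,\infty)$. For $0<\tau\leq2\pi$ put
\[
k=\tau^{-2},\qquad\varphi=2\chi-\frac2\tau,\qquad\nu(k)=\kappa\rho(k)^2\log k,\qquad A=\sqrt{\nu(k)|k'|}.
\]
Note that $\varphi'=2k$ and $|k'|=2k^{3/2}$. The chirp is
\[
u=u^\chi=\frac Ak\sin\varphi,\qquad u(0)=0 .
\]
At the instant $\tau$ it is in resonance with the frequency $k(\tau)$.

Since $(A/k)^2=2\kappa\rho^2k^{-1/2}\log k$, the function $u$ is a profile and $|u|\leq2\sqrt\kappa$. Moreover $|u'|\leq C\tau^{-2}$. Considering separately $\tau\leq2|h|^{1/2}$ and $\tau>2|h|^{1/2}$ we get~\eqref{eq:mod}.

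It is sufficient to study large values of $\la$, since for finitely many $n$ we can take $S_n=I$. We write $f\lesssim f_1$ when $|f|\leq C(\log\la)^Cf_1$.

On $[0,\la^{-2}]$ the evolution matrix is $I+O(\la^{-1})$, and $u(\la^{-2})\lesssim\la^{-1}$. So we may study Eq.~\eqref{eq:alpha} on $[\la^{-2},2\pi]$, where $k\leq\la^4$. Here $g=g_++g_-$, with
\[
g_+=Be^{i(\varphi-2\la\tau)},\qquad g_-=\bar Be^{-i(\varphi+2\la\tau)},\qquad B=A+\frac{(A/k)'}{2i}.
\]
The function $B$ vanishes for $k\leq2$, and
\begin{equation}\label{eq:Bbounds}
B\lesssim k^{3/4},\qquad\frac{\mathrm dB}{\mathrm dk}\lesssim k^{-1/4},\qquad B-A\lesssim k^{1/4},\qquad|B|^2-A^2\lesssim k^{1/2}.
\end{equation}
We introduce
\[
s=\sqrt2\,\la^{3/4}(\tau-\la^{-1/2}),\qquad L=\la^{1/40},
\]
and we call \emph{window} the interval $|s|\leq L$. In the window,
\begin{equation}\label{eq:window}
k/\la-1=-\sqrt2\,\la^{-1/4}s\left(1+O(L\la^{-1/4})\right).
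\end{equation}
Outside the window, $|k-\la|\geq L\la^{3/4}$.

\subparagraph{Step 1: outside the window the evolution is close to a rotation.}
Put
\[
h=\frac{g_+}{2i(k-\la)}-\frac{g_-}{2i(k+\la)},\qquad\beta=\alpha-h\bar\alpha .
\]
Then
\[
\beta'=-h\bar g\,\beta+(g-h'-h^2\bar g)\,\bar\alpha .
\]
By~\eqref{eq:Bbounds}, $h\lesssim k^{3/4}/|k-\la|\lesssim1/L$. Integrating outside the window, we also have
\[
\int\left(|g-h'|+|h|^2|g|\right)\dd\tau\lesssim\int\left(\frac{k^{-1/4}}{|k-\la|}+\frac{k^{3/4}}{(k-\la)^2}\right)\dd k\lesssim\frac1L .
\]
The coefficient of $\beta$ is
\[
-h\bar g=\frac{i\la|B|^2}{k^2-\la^2}-\frac{B^2e^{2i\varphi}}{2i(k-\la)}+\frac{\bar B^2e^{-2i\varphi}}{2i(k+\la)}.
\]
Let $\mathcal I$ be any interval outside the window. We integrate the last two terms over $\mathcal I$ by parts, using $\varphi'=2k$. The result is $\lesssim1/L$, because the supremum and the variation of $B^2/(k(k\mp\la))$ on $\mathcal I$ are $\lesssim1/L$. In the integral of the first term we can replace $|B|^2$ by $A^2$, with an error $\lesssim1/\la$.

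Gronwall's inequality now shows that the evolution of $\alpha$ across $\mathcal I$ is, up to an error $\lesssim1/L$, the rotation by the angle
\[
\vartheta(\mathcal I)=\int_{k(\mathcal I)}\frac{\la\,\nu(k)}{k^2-\la^2}\dd k .
\]

Let $\vartheta_1$ and $\vartheta_2$ be the angles of the two intervals which precede and follow the window. They do not depend on $\chi$. In their sum we can replace $\nu(k)$ by $\kappa\log k$, and extend the integration to all the $k>0$ outside the window, with an error $\lesssim1/\la$. The substitution $k=\la r$ then gives
\[
\kappa\int\frac{\log\la+\log r}{r^2-1}\dd r .
\]
Here the interval removed from $(0,\infty)$ is $[1-r_1,1+r_2]$. By~\eqref{eq:window}, the numbers $r_1$, $r_2$ and $r_1/r_2-1$ are $O(L\la^{-1/4})$. Since
\[
\mathrm{p.v.}\!\int_0^\infty\frac{\dd r}{r^2-1}=0,\qquad\int_0^\infty\frac{\log r}{r^2-1}\dd r=\frac{\pi^2}4,
\]
we conclude that
\begin{equation}\label{eq:angle}
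\vartheta_1+\vartheta_2-\Theta\lesssim L\la^{-1/4}\leq1/L .
\end{equation}

\subparagraph{Step 2: a model for the window.}
Put $b=\sqrt{\kappa\log\la}$. For large $\la$ we have $1\leq b\leq L/2$. Let $V(s,r)$ be the evolution matrix of the equation $v'=isv+b\bar v$. With $v=v_1+iv_2$ this is the system
\[
v_1'=bv_1-sv_2,\qquad v_2'=sv_1-bv_2 .
\]
The change $s\to-s$ transposes its matrix. Hence $V(0,-s)=V(s,0)^{\mathsf T}$, and
\[
V(L,-L)=V(L,0)V(L,0)^{\mathsf T}
\]
is symmetric and positive definite, with determinant one and norm $\|V(L,0)\|^2$.

The function $\mathcal E=s|v|^2-2bv_1v_2$ satisfies
\[
\mathcal E'=|v|^2,\qquad(s-b)|v|^2\leq\mathcal E\leq(s+b)|v|^2 .
\]
So $\mathcal E/(s-b)$ does not increase for $s>b$, while $\mathcal E/(s+b)$ does not decrease for $s\geq0$.

On $[0,2b]$ we have $|v|\leq e^{2b^2}|v(0)|$. For $s\geq2b$ we have $|v(s)|^2\leq\mathcal E(2b)/b\leq3|v(2b)|^2$. Therefore
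\begin{equation}\label{eq:Vup}
\|V(s,r)\|\leq3e^{4b^2}=3\la^{4\kappa}\qquad\text{for all }s,r .
\end{equation}

For a lower bound take $v(0)=1$, so that $\mathcal E(0)=0$. On $[0,b/2]$,
\[
(v_1^2-v_2^2)'=2b|v|^2-4sv_1v_2\geq b|v|^2\geq b(v_1^2-v_2^2).
\]
Hence $|v|^2\geq e^{bs}$ on this interval, and $\mathcal E(b/2)\geq(e^{b^2/2}-1)/b$. It follows that
\begin{equation}\label{eq:Vlow}
\|V(L,-L)\|\geq|v(L)|^2\geq\frac{\mathcal E(L)}{L+b}\geq\frac{2(e^{b^2/2}-1)}{3b^2}\geq C^{-1}\la^{\kappa/4}.
\end{equation}

\subparagraph{Step 3: comparison with the model.}
In the variable $s$, Eq.~\eqref{eq:alpha} has the coefficient $g_1=g/(\sqrt2\la^{3/4})$. Put
\[
\theta(s)=\chi-2\sqrt\la-s^2/2,\qquad g_0=be^{2i\theta(s)} .
\]
The evolution matrix of the equation $\mathrm d\alpha/\mathrm ds=g_0\bar\alpha$ is
\[
\Gamma_0(s,r)=e^{i\theta(s)}V(s,r)e^{-i\theta(r)} .
\]
In the window we have
\[
\varphi-2\la\tau=2\theta(s)+O(L^3\la^{-1/4}),\qquad\frac{B}{\sqrt2\la^{3/4}}-b\lesssim L\la^{-1/4}.
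\]
An integration by parts shows that $\int g_-\dd\tau\lesssim\la^{-1/4}$ on every subinterval of the window. Thus
\[
\int_{-L}^s(g_1-g_0)\dd r\lesssim L^4\la^{-1/4},\qquad\int_{-L}^L(|g_0|+|g_1|)\dd r\lesssim L .
\]

Let $\mathcal G_j$ be the matrix of the map $\alpha\mapsto g_j\bar\alpha$, and put $Q(s)=\int_{-L}^s(\mathcal G_1-\mathcal G_0)\dd r$. Let $\Gamma(s)$ be the true evolution matrix from $-L$ to $s$. Duhamel's formula, integrated by parts, gives
\[
\Gamma(s)-\Gamma_0(s,-L)=Q(s)\Gamma(s)+\int_{-L}^s\Gamma_0(s,r)\,(\mathcal G_0Q-Q\mathcal G_1)(r)\,\Gamma(r)\dd r .
\]
By~\eqref{eq:Vup}, the right hand side is $\lesssim\la^{4\kappa-1/8}\max\|\Gamma\|$. So, for large $\la$,
\[
\max\|\Gamma\|\leq C\la^{4\kappa},\qquad\Gamma(L)=e^{i\theta(L)}V(L,-L)e^{-i\theta(L)}+O(\la^{-1/10}).
\]

\subparagraph{Step 4: conclusion.}
Steps 1 and 3 give $\|\Phi_u(\tau,0;\la)\|\leq C\la^{4\kappa}$, hence $\|\Phi_u(\tau,\sigma;\la)\|\leq C\la^{8\kappa}$. Define
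\[
S(\la)=e^{i\theta_*}V(L,-L)e^{-i\theta_*},\qquad\theta_*=-2\sqrt\la-L^2/2-\vartheta_1 .
\]
This matrix does not depend on $\chi$. We multiply the evolution matrices of the successive intervals, return from $\alpha$ to $z$, and use~\eqref{eq:angle}. We obtain
\[
\left\|\Phi_u(\la)-e^{i(2\pi\la+\Theta+\chi)}S(\la)e^{-i\chi}\right\|\lesssim\la^{4\kappa-1/40}.
\]
Since $\kappa\leq10^{-3}$, the left hand side is $O(\la^{-1/50})$. Finally we put $S_n=S(\la_n)$. The lemma follows from $e^{2\pi i\la_n}=1+O(1/n)$, \eqref{eq:Vup} and~\eqref{eq:Vlow}.\qed

\end{document}
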